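# Counting Determines the VC Dimension of Conjunctive Predicate Rewrite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the VC dimension of the predicate classes that the decision-tree learner ALKEMY generates from predicate rewrite systems. Lloyd asked how to calculate this dimension, and Ng found in examples that it lies close to the logarithm of the number of predicates. We prove a general law behind these examples. For every conjunctive rewrite system on sets nested to a fixed depth, the VC dimension is $(1-o(1))\log N$ whenever the number $N$ of inequivalent predicates is superpolynomial in the sizes of the system and its predicates. This determines the leading term for Alkemic decision trees and gives an approximation scheme. We also show that Lloyd's problem has no algorithmic solution in full generality: with negation and one recursive type, even finiteness of the VC dimension is undecidable.

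## 1 Introduction

This paper aims to determine the sample complexity of a hypothesis language from the grammar that defines it. We work with the predicate rewrite systems of [13], which supply the node functions of the decision-tree learner ALKEMY. Calculating their VC dimensions is an open problem posed in [13, Exercise 6.6].

Ng [16] analysed several such systems on sets and multisets. He obtained upper bounds by counting predicates and lower bounds by constructing shattered sets. The two nearly agreed in every example, and he asked how this should be understood.

We show that the agreement holds for all conjunctive systems, in the sense of Definition 2. Suppose a system of size $g$ generates $N$ inequivalent predicates that ask whether a set has an element with some property. Suppose each has size at most $n$ and at most $k$ nested quantifiers. Writing $L=\log N$ and $\lambda=\log(gn)$, we prove that

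$$L-242\,L^{1-\epsilon}\lambda^{\epsilon}\;\le\; VCD\;\le\; L,\qquad \epsilon=2^{1-k}.$$

The rewrites may be recursive, ambiguous and redundant.

For $k=1$ the reason is simple: chains of implications are short, so many predicates are pairwise incomparable. For $k=2$ this argument fails. There are exponentially long chains of small predicates, and a chain has VC dimension one. Our main lemma says that a rewrite system cannot generate such a chain without also generating a much larger antichain.

The closest earlier results are those of [16], which concern particular classes with one level of quantification. We know of no previous theorem that determines the VC dimension of arbitrary grammar-defined classes of this form.

The remainder is arranged as follows. Section 2 describes rewrite systems, and Section 3 relates shattering to antichains. Section 4 proves the main theorem, its consequences and the undecidability result. Section 5 shows why the hypotheses are needed. Sections 6 and 7 contain a discussion and conclusions.

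## 2 Predicate Rewrite Systems

Types are formed from base types by taking products and finite sets. A type may be recursive if the recursion passes through a set, as in $\mathit{Tree}=\mathit{Label}\times\{\mathit{Tree}\}$. Once nested products are flattened, an individual consists of *attributes*, which have base types, and *fields*, which are sets. A base value is its own only attribute, and a set is its own only field.

**Definition 1.** *The* conjunctive predicates *are built from the constant predicates top and bottom, and from tests on base types such as $(=c)$ and $(\ge c)$, by three constructions:*

- *$\mathit{proj}_i\circ p$ applies $p$ to the $i$-th component of a tuple;*
- *$\wedge_m\,p_1\ldots p_m$ is the conjunction of $m\ge0$ predicates;*
- *$\mathit{setExists}\ p$ holds for a set if $p$ holds for one of its elements.*

*We regard a predicate as a term. Its* size *is its number of nodes, and its* depth *is the largest number of nested occurrences of setExists.*

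A *predicate rewrite system* is a finite set of rules $p\rightarrowtail q$, where the *head* $p$ and the *body* $q$ have the same type. A rewrite step replaces a subterm identical to a head by the corresponding body. Subterms carry their types, so a polymorphic rule is listed once for each type at which it is used. The set of predicates reachable from *top* is written $S_\rightarrowtail$.

The *size* $g\ge2$ of the system is the number of symbols in its rules and type declarations, with products written out in full. Thus there are at most $g$ tests, and each type has at most $g$ attributes and $g$ fields.

**Definition 2.** *A system is* conjunctive *if its heads and bodies are conjunctive predicates and its tests are* generic. *The latter means that for every satisfiable set $T$ of its tests on a base type, including the empty set, some value passes exactly those tests of the system that $T$ implies.*

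Lower-bound tests on the natural numbers are generic. Equality tests are generic if some value of the type is left untested. For a finite type this can be arranged by reserving a default value, as in [16, Theorem 17].

**Example 3.** Represent a molecule by a set of conformations, a conformation by a set of atoms, and an atom by a tuple of integers. The following system is conjunctive, where $i$ and $c$ range over finite sets.

$$\begin{aligned}
\mathit{top}&\rightarrowtail \mathit{setExists}\ \mathit{top} &&\text{on molecules;}\\
\mathit{top}&\rightarrowtail \wedge_2\,(\mathit{setExists}\ \mathit{top})\ \mathit{top} &&\text{on conformations;}\\
\mathit{top}&\rightarrowtail \wedge_2\,(\mathit{proj}_i\circ(=c))\ \mathit{top} &&\text{on atoms.}
\end{aligned}$$

**Observation 4.** *Every regular tree grammar of predicates can be simulated by a rewrite system of polynomial size.* Write its conjunctions with $\wedge_2$, and write $\wedge_0$ for *top*. Represent the $i$-th nonterminal, $i\ge1$, by $\wedge_{i+2}\,\mathit{bottom}\ldots\mathit{bottom}$, and let *top* rewrite to the start symbol. Unfinished derivations also give members of $S_\rightarrowtail$, but in the conjunctive case these are all unsatisfiable.

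From now on, the individuals to be classified are sets.

**Definition 5.** *For $n\ge2$ and $k\ge1$, let $\mathcal F_{n,k}$ be the class of boolean functions defined by those predicates in $S_\rightarrowtail$ that have the form $\mathit{setExists}\ p$, size at most $n$ and depth at most $k$.*

Equivalent predicates are counted once. Throughout, logarithms have base 2 and

$$L=\log|\mathcal F_{n,k}|,\qquad \lambda=\log(gn),\qquad Q=(gn)^2\ge16.$$

## 3 Shattering and Antichains

A class $\mathcal F$ *shatters* $d$ individuals if it classifies them in all $2^d$ ways. The largest such $d$ is $VCD(\mathcal F)$, which is at most $\log|\mathcal F|$.

A satisfiable conjunctive predicate is a conjunction of tests on attributes and of conditions saying that a field has an element satisfying some predicate $b$. We call each such $b$, together with its field, a *branch*. The *label* of the predicate is the set of pairs (attribute, test of the system) implied by its attribute tests.

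Define $s\le t$ recursively to mean that the label of $s$ is contained in that of $t$, and that every branch of $s$ is $\le$ some branch of $t$. Branches with different fields are incomparable. The following is the usual homomorphism characterization of implication [2, 6].

**Proposition 6.** *For every satisfiable $t$ there is an individual $x_t$ such that, for all satisfiable $s$ of the same type,*

$$s(x_t)=1\iff s\le t\iff t\text{ implies }s.$$

*Proof.* Use genericity to choose attribute values that pass exactly the tests in the label of $t$. In each field, place the individuals $x_b$ for the branches $b$ of $t$ with that field. The first equivalence follows by induction on depth. Another induction shows that $t$ implies $s$ whenever $s\le t$. Finally, $t(x_t)=1$, so if $t$ implies $s$ then $s(x_t)=1$. □

When discussing this order we identify equivalent predicates. The maximal branches of a predicate are called its *leading* branches. Two satisfiable predicates are equivalent exactly when they have the same label and the same leading branches.

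The *width* of a partial order is the size of its largest antichain. The construction in the next proof is that of [16, Lemma 16].

**Proposition 7.** *Let $\mathcal F=\mathcal F_{n,k}$ be non-empty, and order it by implication.*

1. *$VCD(\mathcal F)\ge d$ if and only if there are $p_Z\in\mathcal F$, for $Z\subseteq\{1,\ldots,d\}$, such that $p_Z$ implies $p_{Z'}$ only when $Z\subseteq Z'$.*
2. *If $\mathcal F$ has width $w$ and VC dimension $d$, then $\lfloor\log w\rfloor\le d\le\log w+\log(d+1)$.*

*Proof.* Predicates that shatter $d$ sets have the property in (1). Conversely, suppose the $p_Z$ have this property. If $Z\ne\emptyset$, then $p_Z$ does not imply $p_\emptyset$, so it equals $\mathit{setExists}\ t_Z$ for a satisfiable $t_Z$. Put $X_i=\{x_{t_Z}:i\in Z\}$. By Proposition 6, $p_{Z'}(X_i)=1$ exactly when $i\in Z'$.

The lower bound in (2) follows by indexing members of an antichain by subsets. For the upper bound, Dilworth's theorem [10] partitions $\mathcal F$ into $w$ chains. Each chain classifies $d$ individuals in at most $d+1$ ways. □

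## 4 Calculating the VC Dimension

A partial order with no chain longer than $H$ is a union of $H$ antichains. By Proposition 7, it therefore suffices to show that chains are short compared with the size of the class.

### 4.1 Exchanging Branches

A *kind* is a triple $\kappa=(a,m,j)$, where $a$ is a subterm of a head or body, $1\le m\le n$ and $0\le j<n$. Let $\mathcal L_\kappa$ consist of the satisfiable predicates of size $m$ and depth $j$ that are reachable from $a$. There are at most $gn^2$ kinds.

The next lemma is the only property of rewriting used in the main theorem. It is a form of Brainerd's theorem that ground rewriting generates regular tree languages [4].

**Lemma 8.** *Let $t\in\mathcal L_\kappa$ have branches $b_1,\ldots,b_r$. There are kinds $\kappa_i$, with $b_i\in\mathcal L_{\kappa_i}$, such that simultaneously replacing each $b_i$ by any member of $\mathcal L_{\kappa_i}$ gives a member of $\mathcal L_\kappa$.*

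*Proof.* Write $\kappa=(a,m,j)$ and fix a derivation of $t$ from $a$. Let $\pi_i$ be the position of $b_i$ in $t$. These positions are pairwise incomparable.

Consider the moment just after the last step at a position strictly above $\pi_i$, or the start if there is no such step. The symbols above $\pi_i$ are now final, so the position $\pi_i$ is present. The term $a_i$ at that position is a subterm of a body or of $a$. The later steps at or below $\pi_i$ derive $b_i$ from $a_i$. All other later steps occur at positions incomparable with $\pi_i$.

For every $i$, delete those later steps at or below $\pi_i$. The remaining steps are unaffected, and they derive $t$ with each $b_i$ replaced by $a_i$. We may then rewrite the $a_i$ independently.

Let $\kappa_i$ consist of $a_i$ and the size and depth of $b_i$. The permitted replacements preserve size and depth. They also preserve satisfiability, since different branches can be satisfied by different elements. □

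We call the field and kind of a branch its *slot*. For predicates on a given type there are at most $Q$ possible slots.

### 4.2 Chains and Antichains

Fix an integer $w\ge1$. Call a chain $t_1<\cdots<t_H$ in $\mathcal L_\kappa$ *narrow* if $\{t\in\mathcal L_\kappa:t\ge t_1\}$ has width at most $w$. Let $H_j$ be the greatest length of a narrow chain in any kind of depth at most $j$, or 1 if there is none.

**Lemma 9.** *We have $H_0\le Q$. For $j\ge1$, put $R=Q^2H_{j-1}$. Then*

$$H_j\le4QRw, \tag{1}$$

$$\log H_j\le\log Q+5\log R+5\sqrt{\log w\,\log R}. \tag{2}$$

*Proof.* Labels increase along a chain, so they take at most $g^2+1\le Q$ values. This gives $H_0\le Q$.

Subchains of narrow chains are narrow. For $j\ge1$, it is therefore enough to consider a narrow chain $t_1<\cdots<t_H$ with constant label, and to prove

$$H\le4Rw,\qquad \log H\le5\log R+5\sqrt{\log w\,\log R}.$$

We think of the indices as times. The proof has three stages. We first follow the leading branches through time, then build antichains by mixing branches from different times, and finally show that a long chain supplies enough branches to mix.

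**Stage 1.** Let $B_i$ be the set of leading branches of $t_i$. It is an antichain with at most $Q$ members. Fix a term for $t_i$, and assign slots to its branches by Lemma 8. For each member of $B_i$, fix one occurrence in that term. Put $P=\bigcup_iB_i$.

We first note that

$$\text{if } i\le i',\ b\in B_{i'} \text{ and } b\le\text{some branch of } t_i,\text{ then } b\in B_i. \tag{3}$$

Indeed, $b\le b'\le b''$ for some $b'\in B_i$ and $b''\in B_{i'}$. Since $B_{i'}$ is an antichain, all three are equal. It follows that the *lifetime* $\{i:b\in B_i\}$ of each $b\in P$ is an interval.

Next we show that chains in $P$ have length at most $h=QH_{j-1}$. A longer chain would contain more than $H_{j-1}$ members occurring with the same slot, say of kind $\kappa'$. Let $b$ be the least of them, and suppose it occurs with that slot as a leading branch of $t_i$.

For $y\in\mathcal L_{\kappa'}$ with $y\ge b$, let $t_i[y]$ be the result of replacing that occurrence by $y$. Then $t_i[y]\in\mathcal L_\kappa$ and $t_i[y]\ge t_1$. Suppose $t_i[y]\le t_i[y']$, where also $y'\ge b$. Either $y\le y'$, or $y$ is below another branch of $t_i$. In the second case the maximality of $b$ gives $y=b$, and again $y\le y'$.

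Thus an antichain above $b$ gives an equally large antichain above $t_1$. The selected chain in $\mathcal L_{\kappa'}$ is therefore narrow, contrary to the definition of $H_{j-1}$.

Define the *rank* of $b\in P$ to be the length of the longest chain in $P$ ending at $b$. Ranks lie in $\{1,\ldots,h\}$ and increase strictly with the order. There are at most $Qh=R$ pairs (slot, rank).

Finally, for each $b\in B_1$, choose a sequence $b=b^{(1)}\le\cdots\le b^{(H)}$ with $b^{(i)}\in B_i$. Call the branches in these sequences *supports*. There are at most $Qh=R$ supports. Any predicate obtained from $t_i$ by replacing only non-supports is still $\ge t_1$.

**Stage 2.** Suppose we have times $i_0<\cdots<i_M$ and, for each $m$, distinct non-supports $b_{m,1},\ldots,b_{m,f}\in B_{i_m}$ such that

- (a) the slot and rank of $b_{m,l}$ do not depend on $m$;
- (b) $b_{m,l}\notin B_{i_{m-1}}$ for $m\ge1$.

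We claim that

$$w\ge\lfloor M/f\rfloor^f. \tag{4}$$

Reorder the second index so that the ranks are non-increasing in $l$. Take $f$ consecutive disjoint blocks in $\{1,\ldots,M\}$, each of length $\lfloor M/f\rfloor$. Choose $m_l$ from the $l$-th block, and in $t_{i_0}$ replace $b_{0,l}$ by $c_l=b_{m_l,l}$ for every $l$. Each resulting predicate belongs to $\mathcal L_\kappa$ and is $\ge t_1$.

Suppose the predicate obtained from $(m_l)$ is $\le$ the one obtained from $(m'_l)$. Write $c'_l$ for the branches inserted in the latter. By (b) and (3), $c_l$ is not below any branch of any $t_i$ with $i\le i_{m_l-1}$. Hence $c_l\le c'_{l'}$ for some $l'$ with $m'_{l'}\ge m_l$.

The order of the blocks gives $l'\ge l$, so the rank of $c'_{l'}$ is at most that of $c_l$. Therefore $c_l=c'_{l'}$. Applying (b) and (3) to $c'_{l'}$ now gives $m_l\ge m'_{l'}$. Thus $l'=l$ and $m_l=m'_l$. This holds for every $l$, so different choices give incomparable predicates. This proves (4).

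**Stage 3.** The chain is strict and its label is constant, so for each $i\ge2$ we can choose a branch in $B_i\setminus B_{i-1}$. These branches are distinct, and at most $R$ of them are supports. By (4) with $f=1$, at most $w+1$ of the others share a slot and rank. Hence

$$H\le1+R+R(w+1)\le4Rw.$$

For the second bound, we show that for every integer $f\ge1$,

$$H\ge R^{5f}\quad\Longrightarrow\quad w\ge R^{f^2}. \tag{5}$$

Put $T=R^{f+1}$. Call a member of $P$ *stable* if it is a support or its lifetime contains more than $T$ times. Call it *transient* otherwise. The lifetimes have total length at most $QH$, so there are at most $R+QH/T$ stable branches. The endpoints of their lifetimes divide time into at most $1+2R+2QH/T$ periods. Within a period, the set of stable leading branches is constant.

The multiset of ranks of $B_i$ determines $i$; this is the familiar multiset-ordering argument. To check it, suppose $i<i'$ give the same multiset. Then $B_i\setminus B_{i'}$ and $B_{i'}\setminus B_i$ are non-empty and have the same multiset of ranks. Take $b$ of greatest rank in $B_i\setminus B_{i'}$. It is strictly below some $b'\in B_{i'}$. Since $B_i$ is an antichain, $b'\notin B_i$. The greater rank of $b'$ gives a contradiction.

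Within one period, therefore, at most $(h+1)^{f-1}\le R^{f-1}$ times have fewer than $f$ transient leading branches. Over all periods, the number of such times is at most

$$(1+2R+2QH/T)R^{f-1}\le3R^f+H/8\le H/2.$$

At each remaining time, list $f$ transient leading branches. At least $H/(2R^f)$ times give the same list of slots and ranks. Keep the first of these times and every $T$-th one after it.

The retained times are at least $T$ apart, so conditions (a) and (b) hold. Their number $M+1$ satisfies

$$M+1\ge\frac{H}{2R^{2f+1}}\ge\frac{R^{2f}}2\ge fR^f+1.$$

Now (4) gives (5).

Take $f=\lfloor\log H/(5\log R)\rfloor$. By (5), or trivially if $f=0$, we have $f^2\log R\le\log w$. Consequently,

$$\log H<5(f+1)\log R\le5\log R+5\sqrt{\log w\,\log R}.\qquad\square$$

We can now prove the main result.

**Theorem 10.** *Let $\rightarrowtail$ be any conjunctive rewrite system, suppose $|\mathcal F_{n,k}|\ge2$, and put $\epsilon=2^{1-k}$. Then*

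$$\max\left\{L-242\,L^{1-\epsilon}\lambda^\epsilon,\ \frac Lk-9\lambda\right\}\le VCD(\mathcal F_{n,k})\le L.$$

*In particular, for fixed $k$, the ratio $VCD(\mathcal F_{n,k})/L$ tends to 1 as $L/\lambda\to\infty$, uniformly over all such systems.*

*Proof.* Only the lower bounds need proof. By Lemma 8, every satisfiable member of $\mathcal F_{n,k}$ lies in a subclass of the form $\{\mathit{setExists}\ t:t\in\mathcal L_\kappa\}\subseteq\mathcal F_{n,k}$, where $\kappa$ has depth at most $k-1$. There are at most $Q$ such subclasses, and at most one unsatisfiable function. Some subclass therefore has at least $2^L/(2Q)$ members.

Let $w$ be its width, and use this $w$ in Lemma 9. Every chain in this $\mathcal L_\kappa$ is narrow. Together with Proposition 7, this gives

$$2^L\le2QwH_{k-1},\qquad VCD(\mathcal F_{n,k})\ge\log w-1. \tag{6}$$

By (1), $H_j\le Q^4wH_{j-1}$. Hence $2^L\le Q^{4k}w^k$, and the bound $L/k-9\lambda$ follows.

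For the other bound, put

$$q=\log Q=2\lambda,\qquad y_j=\log(Q^2H_j),\qquad \Lambda_j=121\,L^{1-2^{-j}}q^{2^{-j}}.$$

Since $\Lambda_{k-1}\le242L^{1-\epsilon}\lambda^\epsilon$, it suffices to prove that $VCD(\mathcal F_{n,k})\ge L-\Lambda_{k-1}$. We may assume $\Lambda_{k-1}<L$. Then $q<L$, and $3q\le\Lambda_j<L$ for all $j<k$.

We show by induction that $y_j\le\Lambda_j$ for $j<k$. Initially $y_0\le3q$. For the induction step, (2) and $\log w\le L$ give

$$y_j\le3q+5\Lambda_{j-1}+5\sqrt{L\Lambda_{j-1}}\le11\sqrt{L\Lambda_{j-1}}=\Lambda_j.$$

Finally, (6) yields

$$VCD(\mathcal F_{n,k})\ge L-y_{k-1}+q-2\ge L-\Lambda_{k-1}.\qquad\square$$

**Observation 11.** *The same bounds hold when the outermost quantifier counts elements of a multiset.* Consider the generated predicates $(\mathit{domMcard}\ p)\circ(>c)$, with $p$ conjunctive. Such a predicate says that more than $c\ge0$ elements, counted with multiplicity, satisfy $p$. There are at most $Q$ pairs $(c,\kappa)$, so the subclass chosen above can have a single threshold $c$. In Proposition 7, give each element multiplicity $c+1$. The rest of the proof is unchanged.

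### 4.3 Decision Trees and Approximation

The result passes from node functions to whole trees.

**Corollary 12.** *Let $\mathcal T_t$ be the class of decision trees with at most $t\ge1$ internal nodes and node functions in the non-empty class $\mathcal F_{n,k}$. If $d=VCD(\mathcal F_{n,k})$, then*

$$t\bigl(d-\log(d+1)-\log t-1\bigr)\le VCD(\mathcal T_t)\le t(L+4).$$

*For fixed $k$, it follows that $VCD(\mathcal T_t)=(1+o(1))\,tL$ as $L/\log(gnt)\to\infty$.*

*Proof.* A smaller tree can be padded to have exactly $t$ internal nodes. There are at most $4^t$ shapes, $2^{t+1}$ leaf labellings and $2^{tL}$ choices of node functions. This gives the upper bound.

Let $w$ be the width of $\mathcal F_{n,k}$. By Proposition 7, it suffices to prove the lower bound $t(\log(w/t)-1)$, and we may assume $w\ge2t$. Divide a largest antichain into $t$ parts of size at least $\lfloor w/t\rfloor$.

By the construction in Proposition 7, each part shatters $\lfloor\log(w/t)\rfloor$ sets made from its own individuals $x_s$. Predicates in the other parts reject these sets. Disjunctions of one predicate from each part therefore shatter all the sets together, and each disjunction is computed by a tree with $t$ internal nodes. □

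We turn to computation. Here the tests on each base type are assumed to be equality tests or lower bounds, so labels can be computed in polynomial time.

We use two known facts. Reachability for ground rewrite systems is decidable in polynomial time [9]. Also, the number of strings of a given length that have a polynomially checkable witness can be estimated within a factor of 2, in randomized polynomial time with an NP oracle, by hashing [19].

**Theorem 13.** *Fix $k$ and $\delta>0$. Given a conjunctive system and $n$ in unary, one can approximate $VCD(\mathcal F_{n,k})$ within a factor $1+\delta$ in randomized polynomial time with an NP oracle. Approximation within any finite factor is NP-hard, even for $k=1$.*

*Proof.* A predicate has a normal form computable in polynomial time. Test satisfiability and then, working upwards, compute labels, remove repeated and non-leading branches, and sort the rest. Membership in the set of normal forms of $\mathcal F_{n,k}$ is thus an NP property.

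Choose a sufficiently large constant $c=c(k,\delta)$, and use the oracle to list up to $(gn)^c$ distinct normal forms. If there are more, estimate $L$ within 1 by approximate counting. By Theorem 10, this estimate has the required accuracy.

Otherwise we have the entire partial order, and can compute its width $w$ by bipartite matching. If $w$ exceeds a constant depending on $\delta$, Proposition 7(2) shows that $\log w$ is accurate enough. If it does not, the VC dimension is bounded by a constant. It can then be found exactly by exhaustive search, using Proposition 7(1).

For hardness, take a propositional formula in conjunctive normal form. Give each variable an attribute with values $0,1,2$, and express literals by the tests $(=0)$ and $(=1)$. Use Observation 4 to generate $\mathit{setExists}\ p$, where $p$ conjoins one literal from each clause. For a suitable polynomial $n$, the class includes all finished predicates and the constant false function. Its VC dimension is positive exactly when the formula is satisfiable. □

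### 4.4 Negation

No algorithm can handle arbitrary rewrite systems. We now allow negation, and place no bound on size or depth.

**Theorem 14.** *Consider systems on individuals of type $\{\mathit{Tree}\}$, where $\mathit{Tree}=\mathit{Label}\times\{\mathit{Tree}\}$ and Label is finite, using the constructions of Definition 1 and negation. No algorithm distinguishes $VCD(S_\rightarrowtail)=1$ from $VCD(S_\rightarrowtail)=\infty$. Deciding whether the VC dimension is finite is $\Sigma^0_2$-complete.*

*Proof.* Take a deterministic linear bounded automaton, with configurations written as words over $\Gamma$. We may assume that the initial and accepting configurations form disjoint regular sets, and that accepting configurations have no successor. We construct a system with one satisfiable predicate for each accepted input, in addition to *top*.

A value of type *Label* is either $*$ or a pair of symbols from $\Gamma\cup\{\#\}$, where $\#\notin\Gamma$. We call the two components tracks 0 and 1. Write $\Diamond p$ for $\mathit{proj}_2\circ(\mathit{setExists}\ p)$ and $\Box p$ for $\neg\Diamond\neg p$. Disjunction is defined using negation.

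For a step $c\vdash c'$ and $e\in\{0,1\}$, let $u_e(c,c')$ be the word that has $c\#\#$ on track $e$ and $\#c'\#$ on the other track. These words form a regular language. This remains true if $c$ must be initial or $c'$ must be accepting. Define

$$\begin{aligned}
\mathit{Path}(u_1\ldots u_r)&=\Diamond(u_1\wedge\Diamond(u_2\wedge\cdots\Diamond u_r)),\\
\mathit{All}_e(v_1\ldots v_r)&=[v_1]_e\wedge\Box([v_2]_e\wedge\cdots\Box([v_r]_e\wedge\Box[\#]_e)).
\end{aligned}$$

Here $u_i$ tests the value at a node, $[a]_e$ tests for $a$ on track $e$, and $v_i\in\Gamma$.

Let $e_i=i\bmod2$. A regular tree grammar generates all predicates $\mathit{setExists}\ \Phi_0$ of the following form, for any $z\ge0$:

$$\begin{aligned}
\Phi_i&=\mathit{Path}(u_{e_i}(c_i,c'_i))\wedge\Box\Box\bigl(*\vee \mathit{All}_{e_{i+1}}(v^{(i)})\bigr)\wedge\Diamond(*\wedge\Phi_{i+1})\quad(i<z),\\
\Phi_z&=\mathit{Path}(u_{e_z}(c_z,c'_z)).
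\end{aligned}$$

The steps $c_i\vdash c'_i$ and the words $v^{(i)}\in\Gamma^*$ are chosen independently, with $c_0$ initial and $c'_z$ accepting.

Suppose $\Phi_i$ holds at a node, with $i<z$. The second node of its path and the first node of the path for $\Phi_{i+1}$ are both grandchildren not marked $*$. From these nodes, track $e_{i+1}$ reads $c'_i\#$ and $c_{i+1}\#$, respectively. The middle conjunct therefore forces $c'_i=v^{(i)}=c_{i+1}$. Thus a satisfiable $\Phi_0$ describes an accepting run and is determined by its input.

Conversely, given an accepting run, take a path of nodes $s_0,\ldots,s_z$ marked $*$. Attach to each $s_i$ a path spelling $u_{e_i}(c_i,c'_i)$. This tree satisfies the predicate $\Phi_0$ for that run. It satisfies none for another input, because the path attached to $s_0$ records the initial configuration.

Now apply Observation 4. All unfinished predicates are unsatisfiable. This is immediate if a nonterminal remains in a *Path* or in place of some $\Phi_i$. Otherwise an unfinished *All* demands *bottom* after a word over $\Gamma$. It then fails on the path reading $c'_i\#$.

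If the automaton accepts $m$ inputs, the class consists of *top*, the false function and $m$ other functions. The trees just constructed let us use the shattering construction of Proposition 7. For $1\le m<\infty$, we obtain

$$\lfloor\log m\rfloor\le VCD(S_\rightarrowtail)\le\log(m+2).$$

The dimension is 1 if $m=0$ and infinite if $m=\infty$.

Given a Turing machine, let the automaton accept $1^\ell$ exactly when the machine halts on empty input within space $\ell$. This proves the first assertion.

Alternatively, let the automaton accept the canonical encodings of the machine's halting computations. The dimension is then finite exactly when the machine halts on finitely many inputs, which is a $\Sigma^0_2$-complete property. Finiteness belongs to $\Sigma^0_2$ because $VCD\ge d$ has finite, checkable witnesses. □

## 5 Some Limiting Examples

We now examine the error term and the hypotheses of Theorem 10. The systems below are described by grammars and converted using Observation 4. In each case, $n$ is large enough to include every finished predicate and is polynomial in the size of the grammar.

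### 5.1 A Counter

For $k=1$, the error in Theorem 10 is $O(\lambda)$. With one more level of sets, a power of $L$ is unavoidable.

**Representation of Individuals.** An individual is a set of sets of vectors of natural numbers. For an integer $f\ge2$, each vector has an *address* of $f+1$ coordinates, followed by $2f$ blocks of $f^2$ coordinates. We identify a conjunction of lower-bound tests with its vector of bounds. The order on these predicates is then coordinatewise.

**Predicate Rewrite System.** Put $D=\{2,\ldots,f+1\}$ and $\omega=f+3$. For each $i\le f$, independently choose $b_i\in D$ and $z_i,z'_i\in D^{i-1}$. Form vectors $U_i$ and $V_i$ with respective addresses

$$(z_i,b_i-1,\omega,\ldots,\omega),\qquad (z'_i,b_i+1,0,\ldots,0).$$

List the vectors as $V_1,\ldots,V_f,U_f,\ldots,U_1$. The $p$-th vector has an arbitrary *tag* from $D^{f^2}$ in block $p$. Its entries are $\omega$ in earlier blocks and 0 in later blocks. The predicate is

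$$\mathit{setExists}\Bigl(\bigwedge_{i\le f}\bigl((\mathit{setExists}\ U_i)\wedge(\mathit{setExists}\ V_i)\bigr)\Bigr).$$

The system and its predicates have size polynomial in $f$, so $\lambda=\Theta(\log f)$.

**Proposition 15.** *As $f\to\infty$, these systems satisfy $L=\Theta(f^3\log f)$ and*

$$L-VCD(\mathcal F_{n,2})=\Omega(L^{1/3}\lambda^{2/3}).$$

*Proof.* Put $K=f^{f^2}$. There are $K$ choices for each tag, and $K$ choices for all the addresses together. Call a predicate *synchronized* if $z_i=z'_i=(b_1,\ldots,b_{i-1})$ for every $i$.

The vectors of a synchronized predicate form an antichain. Vectors with indices $i<j$ are incomparable on address coordinates $i$ and $j$. The vectors $U_i$ and $V_i$ are incomparable on coordinates $i$ and $f+1$. Hence there are $f^fK^{2f}$ inequivalent synchronized predicates.

For fixed tags, these predicates form a chain in the lexicographic order of $b$. Indeed, suppose $b$ and $b'$ first differ at $i$, with $b_i<b'_i$. Vectors with smaller indices are unchanged, $U_i\le U'_i$, and $V_i\le V'_i$. Every vector with a larger index is below $U'_i$.

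In an unsynchronized predicate, let $i$ be the first coordinate at which some $z_j$ or $z'_j$ differs from $b$. Let $X$ be the corresponding vector, whose index satisfies $j>i$. If its $i$-th entry is too small, then $X\le U_i$. If it is too large, then $V_i\le X$. Both conclusions hold for all tags, so one tag is irrelevant. There are therefore at most $K\cdot K^{2f-1}$ inequivalent unsynchronized predicates.

It follows that $L=\log(f^fK^{2f})+O(1)$ and that the width is at most $2K^{2f}$. Proposition 7 gives

$$L-VCD(\mathcal F_{n,2})\ge f\log f-1-\log(L+1).\qquad\square$$

The example also shows why the class must come from a small grammar. The synchronized predicates with fixed tags have depth 2 and polynomial size. There are $f^f$ of them, yet their VC dimension is one.

### 5.2 Deep Nesting

The second lower bound in Theorem 10 becomes positive when $L>9k\lambda$. This threshold has the right order.

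**Proposition 16.** *For every $k\ge2$, there is a conjunctive system with $L=\Omega(k\lambda)$ and $VCD(\mathcal F_{n,k})=1$.*

*Proof.* Let $\sigma_0=\mathit{Nat}$ and $\sigma_j=\{\mathit{Nat}\times\sigma_{j-1}\}$. Write $\langle b,p\rangle$ for the predicate that some element has first component at least $b$ and second component satisfying $p$. Put $m_0=(\ge0)$ and $C_0=\{m_0\}$. For $j\ge1$, put

$$m_j=\langle k,m_{j-1}\rangle,\qquad C_j=\{\langle b-1,m_{j-1}\rangle\wedge\langle b,p\rangle:1\le b\le k,\ p\in C_{j-1}\}.$$

By induction, $m_j$ is above every member of $C_j$, and $C_j$ is strictly ordered by the lexicographic order on $(b,p)$. The predicates $\mathit{setExists}\ p$ with $p\in C_{k-1}$ thus form a chain of length $k^{k-1}$. Both the grammar and the predicates have size polynomial in $k$. □

### 5.3 Disjunctions and Inequalities

**Proposition 17.** *If either disjunction or the tests $(\ne c)$ are allowed, there are systems with $k=1$ for which $L/\lambda\to\infty$ but $VCD(\mathcal F_{n,1})/L\to0$.*

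*Proof.* In both cases, individuals are sets of vectors in $\mathit{Nat}^m$.

First take the predicates $\mathit{setExists}\,(\bigvee_i x_i\ge c_i)$ with $1\le c_i\le m$. Unfinished predicates omit some disjuncts. Here $L\ge m\log m$ and $\lambda=O(\log m)$. Given $m+1$ sets, choose for each coordinate a set containing its largest value. An unchosen set cannot be the only one accepted, so the dimension is at most $m$.

Next take $\mathit{setExists}\,(\bigwedge_i x_i\ne c_i)$ with $1\le c_i\le2^{2^m}$. Now $L\ge m2^m$ and $\lambda=O(2^m)$. Suppose $X_1,\ldots,X_d$ are shattered. Choose parameters $c^{(a)}$ accepting only $X_a$, and a witness $x^{(a)}\in X_a$. The matrix with entries $\prod_i(x_i^{(b)}-c_i^{(a)})$ is diagonal with non-zero diagonal. Expanding the product shows that its rank is at most $2^m$. Hence $d\le2^m$. □

## 6 Discussion

Theorem 10 explains the observation of [16]. An existential quantifier turns incomparable conjunctive predicates into shattered sets, so counting can be misleading only if the class has long chains. At fixed depth, the branches of the predicates in a very long chain must change together, like the digits of a counter. A small grammar cannot enforce this coordination. Its branches can be exchanged independently, and the exchanges create an antichain much larger than the chain.

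This has a direct statistical consequence. Fix $k$, and suppose $L$ is at least a sufficiently large multiple of $\log(gnt)$. Corollary 12, the counting bound of [3] and the VC lower bound of [11] show that learning $\mathcal T_t$ in the realizable PAC setting takes

$$\Theta\!\left(\frac{tL+\log(1/\delta)}{\varepsilon}\right)$$

examples, for small error $\varepsilon$ and failure probability $\delta$. Every learner that returns a consistent member of $\mathcal T_t$ attains this order.

The optimal mistake bound of a finite class also lies between its VC dimension and the logarithm of its size [12]. Our results therefore determine its leading term as well.

These are worst-case statements, and the sets that we shatter can be large. A restriction on the size of the individuals can lower the dimension.

## 7 Conclusion

We have shown that counting inequivalent predicates gives the leading term of the VC dimension for every conjunctive rewrite system at fixed depth, once the count is superpolynomial. The dimension can then be approximated arbitrarily well with an NP oracle, whatever the count. With negation and recursive data, it cannot be computed or approximated at all.

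**Future Work.** For $k=2$, the worst-case error lies between orders $L^{1/3}\lambda^{2/3}$ and $L^{1/2}\lambda^{1/2}$, and we have not closed this gap. We also do not know whether $L/(k\lambda)\to\infty$ suffices for asymptotic equality when $k$ grows. Finally, it remains open whether the VC dimension of a negation-free system is computable without a bound on depth.

**Related Work.** Grammars have long been used to specify hypothesis languages in ILP [7]. Arias and Khardon [1] study the VC dimensions of first-order classes defined by numerical size parameters. Ten Cate et al. [20] use counting to bound the VC dimension of $\mathcal{EL}$ concepts of a given size. By Observation 4, Theorem 10 applies to every regular language of $\mathcal{EL}$ concepts $\exists r.C$ with a fixed outer role and bounded role depth.

For sets with at most $r$ elements and a base class of dimension $d$, Sabato and Tishby [17] prove an $O(d\log(2r))$ upper bound. They give matching lower bounds for particular base classes. Mestel [14] studies antichain growth in regular and context-free languages under lexicographic partial orders. Our order allows one branch to absorb another, which is the main difficulty in Lemma 9.

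For classes described by circuits, deciding the VC dimension is $\Sigma_3^p$-complete [18], and approximating it within a constant factor below 2 is $\Sigma_3^p$-hard [15]. Theorem 13 needs only an NP oracle. Undecidability of learnability is known for general effective concept classes [5], whereas Theorem 14 uses only a regular tree grammar. Its comparison of adjacent paths resembles the undecidability proofs for tree automata with equality constraints [8, Chap. 4].
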